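# A Short Proof of the Alternative Theorem for Partial Generalized Subconvexlike Sets

Claude

*Autonomous unpublished manuscript*

We give a short proof of the alternative theorem of Adán and Novo for partial generalized subconvexlike sets in real linear spaces, under their hypothesis that the associated cone has nonempty intrinsic core. The proof uses Zorn's lemma once and quotes no separation or extension theorem. The ordering cone need not be pointed, provided that it is not a linear subspace. The linear operator rule that Adán and Novo deduce from their theorem is false as stated. We give a counterexample and, under the same convexity and core hypotheses, a necessary and sufficient condition for the rule.

*Keywords:* Alternative theorem, partial generalized subconvexlikeness, intrinsic core, weak efficiency

*2020 Mathematics Subject Classification:* 90C26, 90C29, 46A22

## 1. Introduction and Preliminaries

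Alternative theorems need much less than convexity of the mappings involved. Fan [3] introduced convexlikeness, Jeyakumar [6] and Yang [7] weakened it to subconvexlikeness and generalized subconvexlikeness, and Illés and Kassay [8] obtained related alternative theorems and optimality conditions. Adán and Novo [9] carried these notions to spaces without topology and defined partial versions for a product of two cones. Their central result is the PGSCL Alternative Theorem [9, Theorem 3.7].

Later, Kiyani and Soleimani-damaneh [13] corrected two proofs in this line of work. Other alternative theorems appear in [10, 14], and separation by means of the intrinsic core is studied in [15, 16]. The proofs known to us of the PGSCL theorem and its relatives leave the existence of the multiplier to a separation theorem. In [9] one checks that the origin is outside the intrinsic core of an auxiliary cone, applies a cone separation theorem adapted from Holmes [5], and then establishes three sign conditions one by one.

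In this paper we construct the kernel of the multiplier directly. It is a maximal linear subspace, and one supremum shows that it is a hyperplane. The multiplier is then a coordinate functional, so its linearity is automatic, and the same supremum gives all the sign conditions at once. The complete proof consists of Lemmas 2.2 and 2.3 and the few lines after Theorem 3.1. The third section also treats the operator rule [9, Theorem 3.8], which cannot be proved as stated and which we correct.

The ingredients are classical. Lemma 2.3 is a form of Krein's theorem on the existence of positive functionals (see [2]). Maximal subspaces occur in the usual proof of Mazur's theorem (see [4, Chapter II]), and choosing a number between two sets of reals is the basic step in the extension theorems of M. Riesz [1] and Hahn–Banach. What we offer is a shorter route to the alternative theorem, and not a new separation principle.

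Throughout, $Y$ is a real linear space with algebraic dual $Y'$, and $A\subset Y$ is nonempty. Our terminology is as follows.

1. A nonempty set $C$ is *conical* if $C+C\subset C$ and $tC\subset C$ for all $t>0$. A *convex cone* is a conical set containing $0$. We write $\operatorname{cone}(A)=\{\alpha a:\alpha\ge0,\ a\in A\}$.
2. For a convex cone $K$, we write $K'$ for the set of $\mu\in Y'$ that are nonnegative on $K$.
3. A point $c\in C$ belongs to the *core* $\operatorname{cor}(C)$ if, for each $y\in Y$, we have $c+\lambda y\in C$ for all small $\lambda>0$. Requiring this only for $y\in\operatorname{span}(C-C)$ defines the *intrinsic core* $\operatorname{icr}(C)$.

If $C$ is conical, then $\operatorname{span}(C-C)=\operatorname{span}(C)$, and with $t=1/\lambda$ the definition reads

$$c\in\operatorname{icr}(C)\iff \text{for each } y\in\operatorname{span}(C),\ \ tc+y\in C\ \text{ for all large } t. \tag{1.1}$$

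The same holds for $\operatorname{cor}(C)$ with $Y$ in place of $\operatorname{span}(C)$.

Let $K$ be a convex cone and let $Q$ be $\operatorname{cor}(K)$ or $\operatorname{icr}(K)$. Directly from (1.1),

$$Q\subset K,\qquad K+Q\subset Q,\qquad tQ\subset Q\quad(t>0). \tag{1.2}$$

Moreover, for $\mu\in K'$,

$$\mu\ne0\ \Rightarrow\ \mu>0\text{ on }\operatorname{cor}(K),\qquad \mu|_{\operatorname{span}(K)}\ne0\ \Rightarrow\ \mu>0\text{ on }\operatorname{icr}(K), \tag{1.3}$$

as one sees by taking $y$ with $\mu(y)<0$ in (1.1).

## 2. Generalized subconvexity and positive functionals

We first recall two notions from [9].

**Definition 2.1.** *Let $K\subset Y$ be a convex cone.*

1. *When $\operatorname{icr}(K)\neq\emptyset$, we call $A$* generalized subconvexlike (GSCL) *if $\operatorname{cone}(A)+\operatorname{icr}(K)$ is convex.*
2. *When $K=K_1\times K_2$ is a product of convex cones and $\operatorname{cor}(K_1)\ne\emptyset$, we call $A$* $(K_1,K_2)$ partial generalized subconvexlike (PGSCL) *if $\operatorname{cone}(A)+\operatorname{cor}(K_1)\times K_2$ is convex.*

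In both cases the set added to $\operatorname{cone}(A)$ satisfies (1.2), and the first lemma uses nothing else about it.

**Lemma 2.2.** *Let $K$ be a convex cone, let $Q\ne\emptyset$ satisfy (1.2), and put $C=\operatorname{cone}(A)+Q$.*

1. *If $C$ is convex, then it is conical and $y+C\subset C$ for every $y\in A\cup K$.*
2. *Suppose that $A\cap(-Q)=\emptyset$. If $K$ is not a linear subspace, then neither is $C$. If $0\notin Q$, then $C\cap(-K)=\emptyset$.*

**Proof.**

1. The set $C$ is convex and stable under positive multiples, so it is conical. For $y\in K$ use (1.2). For $y\in A$ write $y+(\alpha a+q)=(y+q/2)+(\alpha a+q/2)\in C+C$.
2. Let $-k=\alpha a+q\in C$ with $k\in K$. If $\alpha>0$, then $-a=(k+q)/\alpha\in Q$, which is excluded. Hence $C\cap(-K)\subset Q$. If $C$ is a subspace, it contains $Q-Q\supset -K$, so $-K\subset Q\subset K$ and $K$ is a subspace. Finally, if some $-k$ lies in $Q$, then $0=k+(-k)\in Q$. □

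**Lemma 2.3.** *Let $C\subset Y$ be conical and not a linear subspace, and let $c\in\operatorname{icr}(C)$. Then there is $\mu\in Y'$ such that $\mu(c)=1$, and $\mu(y)\ge0$ whenever $y+C\subset C$.*

**Proof.** We have $-c\notin C$, since otherwise (1.1) gives $C=\operatorname{span}(C)$. So the subspace $H=\{0\}$ satisfies $-c\notin C+H$, and this property passes to unions of chains. By Zorn's lemma, choose a maximal subspace $H$ with this property. The set $P=C+H$ is conical, so it contains no negative multiple of $c$.

If $z\notin H$, maximality gives $-c\in P+rz$ for some real $r\ne0$. Dividing by $|r|$, we obtain

$$z\notin H\ \Longrightarrow\ z-\varepsilon c\in P\ \text{ or }\ -z-\varepsilon c\in P\quad\text{for some }\varepsilon>0. \tag{2.1}$$

In particular $Y=\operatorname{span}(C)+H$. Hence, by (1.1), for each $y\in Y$ the sets

$$L=\{t\in\mathbb R: y-tc\in P\},\qquad U=\{t\in\mathbb R: tc-y\in P\}$$

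are nonempty. If $t\in L$ and $t'\in U$, addition gives $(t'-t)c\in P$, so $t\le t'$. Put $s=\sup L$. For every $\varepsilon>0$ we have $s+\varepsilon\notin L$ and $s-\varepsilon\notin U$, so (2.1) forces $y-sc\in H$.

Also $c\notin H$, for otherwise $-c=c-2c\in P$. Thus $Y=H\oplus\mathbb Rc$, and $\mu(y)=s$ is the coordinate of $y$ along $c$. If $y+C\subset C$, then $L$ contains every negative number, so $\mu(y)\ge0$. □

## 3. Alternative theorems and weak efficiency

We begin with the PGSCL Alternative Theorem (Theorem 3.1) and its GSCL companion (Theorem 3.2), which contain Theorems 3.7 and 3.5 of [9] respectively. There the ordering cone is pointed and, by a standing assumption, different from $\{0\}$, so it is never a linear subspace. We then turn to the operator rule. Example 3.5 refutes its published form, Theorem 3.6 determines when it holds, and Corollary 3.7 gives a sufficient constraint qualification.

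**Theorem 3.1 (PGSCL Alternative Theorem).** *Let $K_1\subset Y_1$ and $K_2\subset Y_2$ be convex cones in real linear spaces, such that $\operatorname{cor}(K_1)\ne\emptyset$ and $K=K_1\times K_2$ is not a linear subspace. Let $A\subset Y_1\times Y_2$ be nonempty and $(K_1,K_2)$ PGSCL, and assume that $C=\operatorname{cone}(A)+\operatorname{cor}(K_1)\times K_2$ has nonempty intrinsic core. Consider the assertions*

(i) *some $(a_1,a_2)\in A$ satisfies $a_1\in-\operatorname{cor}(K_1)$ and $a_2\in-K_2$;*

(ii) *some nonzero $(\mu_1,\mu_2)\in K_1'\times K_2'$ satisfies $\mu_1(a_1)+\mu_2(a_2)\ge0$ for all $(a_1,a_2)\in A$.*

*If (i) fails, then (ii) holds. If (ii) holds with $\mu_1\ne0$, then (i) fails.*

**Proof.** Suppose that (i) fails. By Lemma 2.2 with $Q=\operatorname{cor}(K_1)\times K_2$, the set $C$ is conical, is not a subspace, and satisfies $y+C\subset C$ for all $y\in A\cup K$. Lemma 2.3 gives a nonzero $\mu=(\mu_1,\mu_2)$ that is nonnegative on $A\cup K$. This is (ii).

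Conversely, let (ii) hold with $\mu_1\neq0$. A point as in (i) would have $\mu_1(a_1)<0$ by (1.3), and $\mu_2(a_2)\le0$, a contradiction. □

**Remark.** We avoided the Hahn–Banach theorem because it contains the whole difficulty. Indeed, let $p:Y_2\to\mathbb R$ be sublinear, and take $Y_1=\mathbb R$, $K_1=\mathbb R_+$, $K_2=\{0\}$ and $A=\{(p(z),z):z\in Y_2\}$. Then $C=\{(t,z):t>p(z)\}$ is convex, $(1,0)\in\operatorname{cor}(C)$, and (i) fails. In (ii), $\mu_1=0$ would force $\mu_2=0$. So Theorem 3.1 yields a linear minorant $-\mu_2/\mu_1(1)$ of $p$.

**Theorem 3.2.** *Let $K\subset Y$ be a convex cone, not a linear subspace, with $\operatorname{icr}(K)\ne\emptyset$. Let $A$ be GSCL, and assume that $C=\operatorname{cone}(A)+\operatorname{icr}(K)$ has nonempty intrinsic core. If $A\cap(-\operatorname{icr}(K))=\emptyset$, then some $\mu\in K'$ is nonnegative on $A$ and not identically zero on $C$. The converse holds when $\operatorname{icr}(K)$ and $C$ have the same affine hull.*

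**Proof.** Apply Lemmas 2.2 and 2.3 with $Q=\operatorname{icr}(K)$. For the converse, the extra hypothesis gives $C\subset\operatorname{span}(K)$, so $\mu>0$ on $\operatorname{icr}(K)$ by (1.3). □

Now let $X$ be a nonempty set. Let $K\subset Y$, $M_1\subset Z_1$ and $M_2\subset Z_2$ be convex cones in real linear spaces, with $\operatorname{cor}(K)\neq\emptyset$ and $\operatorname{cor}(M_1)\ne\emptyset$. Put $Z=Z_1\times Z_2$ and $M=M_1\times M_2$. Given $f:X\to Y$ and $g=(g_1,g_2):X\to Z$, we study the problem

$$K-\operatorname{Min}\{f(x):x\in X,\ g_1(x)\in-M_1,\ g_2(x)\in-M_2\}. \tag{3.1}$$

**Definition 3.3.** *A feasible point $x_0$ is* weakly efficient *if $f(x)-f(x_0)\notin-\operatorname{cor}(K)$ for every feasible $x$. The* Slater condition *holds if $g_1(\bar x)\in-\operatorname{cor}(M_1)$ for some feasible $\bar x$.*

**Definition 3.4.** *The* operator rule *holds at $x_0$ if there is a linear $T:Z\to Y$, with $T(M)\subset K$ and $Tg(x_0)=0$, such that $x_0$ is weakly efficient for*

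$$K-\operatorname{Min}\{f(x)+Tg(x):x\in X\}.$$

Given a weakly efficient solution $x_0$ of (3.1), we write from now on

$$a(x)=(f(x)-f(x_0),g(x)),\qquad A=a(X),$$

$$Q=\operatorname{cor}(K)\times\operatorname{cor}(M_1)\times M_2,\qquad C=\operatorname{cone}(A)+Q.$$

Since $\operatorname{cor}(K\times M_1)=\operatorname{cor}(K)\times\operatorname{cor}(M_1)$, convexity of $C$ means that $A$ is $(K\times M_1,M_2)$ PGSCL. Weak efficiency gives $A\cap(-Q)=\emptyset$ and, on taking $x=x_0$, also $0\notin\operatorname{cor}(K)$. Lemma 2.2, for the cone $K\times M$, therefore shows that $0\notin C$.

Theorem 3.8 of [9] asserts the operator rule whenever the cones are pointed, $C$ is convex, $\operatorname{icr}(C)\ne\emptyset$ and the Slater condition holds. The standard example of a program without Lagrange multipliers contradicts this.

**Example 3.5.** Let $X=Y=Z_1=Z_2=\mathbb R$ and $K=M_1=\mathbb R_+$, and let $M_2$ be either $\mathbb R_+$ or $\{0\}$. Put

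$$f(x)=x,\qquad g_1(x)=-1,\qquad g_2(x)=x^2.$$

The only feasible point is $x_0=0$. It is weakly efficient and it satisfies the Slater condition. For either choice of $M_2$, the set

$$B=A+K\times M=\{(y,z_1,z_2):z_2\ge0,\ y\ge-\sqrt{z_2},\ z_1\ge-1\}$$

is convex, and hence so is $C=\operatorname{cone}(B)+Q$. Also $C$ contains the open positive orthant, so its core is nonempty. But for every linear $T$ the function $f+Tg$ has derivative $1$ at $0$, so the operator rule fails.

The gap in [9] is the claim that the multiplier of $f$ cannot vanish. If it vanishes, the Slater condition forces the multiplier of $g_1$ to vanish too, but not that of $g_2$. The exact requirement is the following algebraic analogue of the closure conditions known for strong duality (compare [12]). The rank-one form of $T$ is the one used in [9].

**Theorem 3.6.** *Let $x_0$ be weakly efficient for (3.1), let $C$ be convex, and let $c\in\operatorname{icr}(C)$. Fix $e\in\operatorname{cor}(K)$ and put $u=(e,0)\in Y\times Z$. Then the operator rule holds at $x_0$ if and only if $\varepsilon c-u\notin C$ for some $\varepsilon>0$.*

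**Proof.** ($\Leftarrow$) Put $v=u-\varepsilon c$ and $D=C+\mathbb R_+v$. The set $D$ is conical, and it omits $0$ because $C$ omits $0$ and $-v$. By Lemma 2.2 we have $u+C\subset C$, so $\operatorname{span}(D)=\operatorname{span}(C)$, and $c\in\operatorname{icr}(D)$ by (1.1). Moreover $y+D\subset D$ for $y=v$ and for all $y\in A\cup(K\times M)$.

Lemma 2.3 now gives $\mu=(\mu_Y,\mu_Z)$, nonnegative on $A\cup(K\times M)$, with $\mu_Y(e)=\mu(v)+\varepsilon>0$. Rescale so that $\mu_Y(e)=1$, and define $Tz=\mu_Z(z)e$. Then $T(M)\subset K$. Since $(0,g(x_0))$ lies both in $A$ and in $-(K\times M)$, we have $Tg(x_0)=0$. Finally,

$$\mu_Y\big(f(x)+Tg(x)-f(x_0)\big)=\mu(a(x))\ge0\qquad(x\in X),$$

whereas $\mu_Y<0$ on $-\operatorname{cor}(K)$ by (1.3).

($\Rightarrow$) Put $S(y,z)=y+Tz$. The operator rule gives $S(A)\cap(-\operatorname{cor}(K))=\emptyset$ and $S(C)\subset\operatorname{cone}(S(A))+\operatorname{cor}(K)$. By Lemma 2.2, $S(C)$ does not meet $-K$. For small $\varepsilon>0$, however, $S(\varepsilon c-u)=-(e-\varepsilon Sc)\in-K$. Hence $\varepsilon c-u\notin C$. □

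Adding to the Slater condition a qualification of the familiar intrinsic core type (see [11]) restores the rule. The hypothesis $\operatorname{icr}(C)\neq\emptyset$ is then automatic.

**Corollary 3.7.** *Let $x_0$ be weakly efficient for (3.1) and let $C$ be convex. If the Slater condition holds and $W=\operatorname{cone}(g_2(X))+M_2$ is a linear subspace, then the operator rule holds at $x_0$.*

**Proof.** Let $u=(e,0)$ as above. It suffices to show that $u\in\operatorname{icr}(C)$, since Theorem 3.6 then applies with $c=u$ and $\varepsilon=1$.

Take $w=(y,z_1,z_2)\in\operatorname{span}(C)\subset Y\times Z_1\times W$. Write $z_2=\alpha g_2(x)+m$ with $\alpha\ge0$, $x\in X$ and $m\in M_2$. For a Slater point $\bar x$ and $\beta,t>0$, consider

$$q=tu+w-\alpha a(x)-\beta a(\bar x).$$

Its third component, $m-\beta g_2(\bar x)$, lies in $M_2$. By (1.1) and (1.2), its second component lies in $\operatorname{cor}(M_1)$ if $\beta$ is large. With such a $\beta$ fixed, its first component lies in $\operatorname{cor}(K)$ for all large $t$. Then $q\in Q$, and Lemma 2.2 gives $tu+w\in\alpha a(x)+C\subset C$. By (1.1), $u\in\operatorname{icr}(C)$. □

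**Remark.** When $Z_2=\{0\}$ the condition on $W$ holds trivially. Thus Corollary 3.7 contains [9, Corollary 3.9], which is correct as published.
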